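# Polynomial space versus full Presburger: quantified constraint satisfaction for expansions of linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complexity of the quantified constraint satisfaction problem for all finite constraint languages that are definable in linear arithmetic over $\mathbb Z$ or $\mathbb Q$ and contain the relations $x+y=z$ and $x=1$.

Over the integers the problem is in P, is PSPACE-complete, or is as hard as all of Presburger arithmetic. It lies in PSPACE exactly when all relations are projections of integer programs, or all relations are conjunctions of linear equations, linear disequations and Boolean combinations of congruences.

Over the rationals the problem is in P, is NP-complete, is coNEXP-complete, or is as hard as the first-order theory of real addition. For first-order expansions of $(\mathbb Q;+)$ and of its affine variant the constant $1$ is not needed, and the four cases have a syntactic description.

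## 1. Introduction

A constraint satisfaction problem (CSP) asks whether a conjunction of constraints from a fixed language has a solution. In the *quantified* problem (QCSP), some of the variables are chosen by an adversary. Every finite-domain CSP is in P or NP-complete [6, 18], but finite-domain QCSPs are much less regular [19]. Over infinite domains the model result concerns languages definable from equality alone. Their QCSPs are in Logspace, NP-complete or PSPACE-complete [2, 20].

Bodirsky, Jonsson and von Oertzen [3] classified the CSPs of the first-order expansions of $(\mathbb Q;+)$ and of its affine variant. They showed that such a language is Horn, is satisfied by the zero tuple, or defines every first-order relation primitively positively. They also asked what happens over the integers. CSP dichotomies have since been obtained for semilinear expansions of linear programming [4], for all semilinear expansions of addition [15], and for expansions of $(\mathbb Z;+)$ definable in $(\mathbb Z;+,1)$ [5].

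All these CSPs lie in NP. Universal quantifiers open up a far wider range, since the first-order theories of rational and integer addition require exponential and doubly exponential time, respectively [11, 1]. Some points of this range are known. Quantified integer programs with a fixed number of alternations lie in the polynomial hierarchy [7]. In contrast, the negation-free fragment and the Horn fragment of the theory of $(\mathbb Z;+,1)$ are as hard as Presburger arithmetic [8].

We determine the complexity of the QCSP for every finite language that is definable in $(\mathbb Z;+,<,1)$ or $(\mathbb Q;+,<,1)$ and contains $x+y=z$ and $x=1$. The order need not belong to the language, and all quantifiers range over the whole domain.

Over the integers there are three possibilities (Theorem 4.5). Languages of cosets are in P. Every other language has a PSPACE-complete QCSP or is as hard as Presburger arithmetic, so nothing lies between polynomial space and alternating doubly exponential time. There are exactly two maximal classes of relations on the PSPACE side. One contains $\le$ and the other contains $\ne$.

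Over the rationals there are four possibilities (Theorem 5.12). For the languages of [3], they correspond to the negative, the positive, the Horn and the remaining languages (Theorem 5.14). The following table shows the effect of adding one relation to $+$ and $1$. All entries other than P denote completeness.

| added relation | over $\mathbb Q$ | over $\mathbb Z$ |
|---|---|---|
| $x\le y$ | P | PSPACE |
| $x\ne y$ | P | PSPACE |
| $x\ne0\vee y\ne0$ | P | 2AEXP(poly) |
| $x=0\vee y=0$ | NP | 2AEXP(poly) |
| $x=0\to y=0$ | coNEXP | 2AEXP(poly) |
| $y=\max(x,0)$ | AEXP(poly) | 2AEXP(poly) |

As in [3], the classifications rest on definability theorems. Either a language expresses one of a few kinds of disjunction, or all the relations it expresses share a geometric property that an algorithm can exploit.

Section 2 fixes notation and quotes the results we use, and Section 3 gives the basic algorithms. Sections 4 and 5 treat the integers and the rationals, and can be read independently. Section 6 lists open questions.

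## 2. Preliminaries

An *additive template* over $\mathbb Z$ (or $\mathbb Q$) is a structure $\Gamma$ with finitely many relations, all first-order definable in $(\mathbb Z;+,<,1)$ (or $(\mathbb Q;+,<,1)$), among them $x+y=z$ and $x=1$. An instance of QCSP$(\Gamma)$ is a sentence
$$\Phi=Q_1x_1\cdots Q_nx_n\,R(x_1,\dots,x_n),\qquad Q_k\in\{\exists,\forall\},$$
whose *matrix* $R$ is a conjunction of atomic formulas. The question is whether $\Phi$ is true. We identify formulas with the sets they define, and we view $\Phi$ as a game between an existential and a universal player. Put
$$W_k=Q_{k+1}x_{k+1}\cdots Q_nx_n\,R .$$
This is the set of winning positions of the existential player after $k$ moves.

We say that $\Gamma$ *expresses* a relation if the relation is definable in $\Gamma$ with $\wedge,\exists,\forall$. A definition without $\forall$ is *primitive positive* (pp). Adding an expressible relation to $\Gamma$ changes the QCSP only up to polynomial-time equivalence: substitute the definition and append its quantifiers to the prefix. By repeated doubling, linear equations with coefficients in binary have pp-definitions of polynomial size. Expressible sets are closed under intersections, Minkowski sums, and images and preimages under affine maps with coefficients in the domain.

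We write $\pi_k$ for the projection to the first $k$ coordinates, and $S_y=\{z:(y,z)\in S\}$ for a *fibre* of $S$. A vector *starts with $c$ at $k$* if its first non-zero entry is $c$ and is in position $k$. Downward induction on $k$ gives
$$R+v\subseteq R\ \Longrightarrow\ W_k+\pi_kv\subseteq W_k. \tag{1}$$

**The integers.** By quantifier elimination, every Presburger-definable $R\subseteq\mathbb Z^d$ has a *modulus* $m$ and finitely many non-constant integer affine *defining forms*. Membership in $R$ depends only on the class modulo $m$ and on the signs of these forms. Moreover, $R$ is a finite union of *linear sets* $b+\mathbb Nv_1+\dots+\mathbb Nv_s$ [13], and the $v_i$ are called *periods*. A relation is *periodic* if it is a union of classes modulo some $m$.

**The rationals.** The definable sets are called *semilinear*. Membership in such a set depends only on the signs of finitely many affine defining forms. Hence it is a finite union of *cells*, that is, non-empty solution sets of linear equations and strict inequalities. A subset of $\mathbb Q$ is *cobounded* if its complement is bounded. We use the following standard facts; see [16] for polyhedra.

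- Projections of cells are cells. The recession cone $\operatorname{rec}N$ and the direction space $\operatorname{dir}N$ of a cell $N$ commute with projection.
- The set $K(X)$ of directions of rays contained in a non-empty semilinear set $X$, together with $0$, is the union of the recession cones of its cells. So $K$ commutes with projection, and an unbounded semilinear set contains a ray.
- Finitely many dense semilinear subsets of a semilinear set have a dense intersection. If $S$ is dense in an open semilinear set $P\subseteq\mathbb Q\times\mathbb Q^d$, then $S_y$ is dense in $P_y$ for all but finitely many $y$.
- For $X\subseteq\mathbb Q^{k+1}$ and an affine function $t$, let $X[t]=\{x:(x,t(x))\in X\}$. Solving the defining forms for the last variable gives affine functions $r$. The *test terms* are $0$, $r\pm1$ and $(r+r')/2$. Then $\exists yX=\bigcup_tX[t]$ and $\forall yX=\bigcap_tX[t]$, where $t$ ranges over the test terms [10].

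**Complexity.** AEXP(poly) and 2AEXP(poly) consist of the problems solvable with polynomially many alternations in exponential and doubly exponential time, respectively. Both are closed under complement. Completeness refers to polynomial-time many-one reductions.

**Theorem 2.1** (from [1, 8, 14]).

1. *The theory of $(\mathbb Q;+,<,1)$ is in AEXP(poly), and the theory of $(\mathbb Z;+,<,1)$ is in 2AEXP(poly)* [1].
2. *Truth in $\mathbb Z$ of sentences built from linear equations with $\wedge,\vee,\exists,\forall$ is 2AEXP(poly)-hard* [8].
3. *Consider sentences $Q_1f_1\cdots Q_rf_r\,\psi$, where the $f_j$ range over Boolean functions and $\psi$ is a quantified Boolean formula that may apply the $f_j$ to Boolean variables. Their truth problem is AEXP(poly)-complete. It is coNEXP-complete if all $f_j$ are quantified universally* [14, Proposition 2.3 and Lemma 3.10].

## 3. Tractability and Polynomial Space

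We begin with a test over $\mathbb Q$.

**Lemma 3.1.** *Let $N\subseteq\mathbb Q^n$ be given by equations and strict inequalities. Let each $Q_k$ be one of "there exists", "for infinitely many" and "for arbitrarily large". Then $Q_1x_1\cdots Q_nx_n\,N$ can be decided in polynomial time.*

*Proof.* Applied to the last coordinate of a cell, each of these quantifiers yields the projection or the empty set. The second yields the projection iff the last unit vector lies in the direction space, and the third iff it lies in the recession cone. So the sentence is true iff $N\neq\emptyset$ and, for each $Q_k$ of the second or third kind, $\operatorname{dir}N$ or $\operatorname{rec}N$, respectively, contains a vector starting with $1$ at $k$. These conditions are linear programs. ∎

The three quantifiers distribute over disjunction. By negation, we can therefore decide in polynomial time sentences with the quantifiers "for all", "for all but finitely many" and "for all large", provided that the complement of the matrix is given as a list of cells.

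We now turn to $\mathbb Z$.

**Proposition 3.2.** *If every non-empty relation of an additive template $\Gamma$ over $\mathbb Z$ is a coset of a subgroup, then QCSP$(\Gamma)$ is in P.*

*Proof.* The matrix $R$ is empty or a coset $a+\Lambda$. Suppose that $x_i$ is universal and $W_i=\pi_iR$. Then $W_{i-1}=\pi_{i-1}R$ if some vector of $\Lambda$ starts with $1$ at $i$, and $W_{i-1}=\emptyset$ otherwise. It remains to solve systems of linear Diophantine equations, which takes polynomial time [16]. ∎

A relation over $\mathbb Z$ is *IP-definable* if it is pp-definable in $(\mathbb Z;+,1,\le)$. It is *punctured* if it is defined by a conjunction of linear equations, linear disequations and a periodic relation.

**Proposition 3.3.** *Let $\Gamma$ be an additive template over $\mathbb Z$ whose relations are all IP-definable or all punctured. Then QCSP$(\Gamma)$ is in PSPACE.*

*Proof.* We first treat a special situation. Suppose that membership in $R$ can be tested in polynomial time, that $R$ lies in a given polyhedron $P$ whose recession cone is a linear space $V$, and that $R$ is invariant under $\mu(V\cap\mathbb Z^n)$ for a given integer $\mu\geq1$.

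Call $k$ a *pivot* if some vector of $V$ starts at $k$. For each pivot, compute a vector of $\mu(V\cap\mathbb Z^n)$ that starts with some $m_k>0$ at $k$. By (1), $W_k$ has period $m_k$ in its last coordinate, so $x_k$ may be restricted to $[0,m_k)$.

Every non-zero vector of $V$ is non-zero at some pivot. The restrictions therefore cut $P$ down to a subset of $[-\beta,\beta]^n$, where $\beta$ has polynomially many bits. Any value outside this range falsifies the matrix, so the other variables may be restricted to $[-\beta-1,\beta+1]$. The resulting game can be evaluated in polynomial space.

*IP-definable relations.* After adding innermost existential variables, we have $R=P\cap\mathbb Z^n$ for a polyhedron $P=\{x:a_jx\ge b_j\text{ for all }j\}$, which we may assume to be non-empty. Let $K=\operatorname{rec}P$.

If $\Phi$ is true and $x_i$ is universal, then $\pi_iP$ contains a line parallel to the last axis. So $K$ contains integer vectors $d_i^\pm$ starting with $\pm m_i$ at $i$, for some $m_i>0$. We test this by linear programming and reject if it fails. Otherwise, by (1), restricting each universal $x_i$ to $[0,m_i)$ does not change the truth value.

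Let $J$ be the set of indices $j$ such that $a_j$ does not vanish on $K$. Choose $u\in K$ with $a_ju>0$ for all $j\in J$. By adding non-negative multiples of the $d_i^\pm$ in increasing order of $i$, and then scaling, we make $u$ integral and zero at all universal positions.

Let $P'$ be obtained by deleting the inequalities in $J$. If $v\in\operatorname{rec}P'$, then $u+\varepsilon v\in K$ for small $\varepsilon>0$, so $a_jv=0$ for $j\notin J$. Hence $\operatorname{rec}P'$ is a linear space, and the special situation applies to $P'\cap\mathbb Z^n$.

If $\Phi$ is true, then so is the sentence with matrix $P'\cap\mathbb Z^n$. Conversely, a winning strategy for that sentence produces only finitely many plays against the restricted universal player. Adding one large multiple of $u$ to all these plays gives a winning strategy for $P$.

*Punctured relations.* Reject if the equations in the matrix are inconsistent. Otherwise let $V$ be the direction space of their solution set. Use the equations to rewrite each disequation $\ell\ne0$ in terms of pivot variables, with integer coefficients. Evaluate it if no variable remains. Otherwise let $cx_k$ be its last term.

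If $x_k$ is universal, replace the disequation by $c\nmid\ell-cx_k$. This condition implies $\ell\ne0$. It also holds in every play of a winning strategy, since otherwise the universal player could have chosen a root of $\ell$.

Now delete the disequations whose last variable is existential. The remaining matrix is in the special situation, with $\mu$ the product of all moduli. The deletion is harmless: by (1), at an existential pivot there are infinitely many winning moves if there is one, so finitely many roots can be avoided. ∎

## 4. The Integers with Addition

Throughout this section $\Gamma$ is an additive template over $\mathbb Z$. The hard cases come from the two relations
$$D_=(x,y):\ x=0\vee y=0,\qquad\qquad D_{\ne}(x,y):\ x\ne0\vee y\text{ is odd}.$$

### 4.1. Definability of Periodic Relations

**Lemma 4.1.** *Let $U\subseteq\mathbb Z$ be expressible.*

1. *If $U$ is finite and $|U|\ge2$, then $\{0,1\}$ is expressible.*
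2. *If $U$ differs from $\mathbb N$ in finitely many points, then $\{0,1\}$ and $\mathbb N$ are expressible.*
3. *If $U\ne\mathbb Z$ is cofinite, then $\ne$ and all periodic relations are expressible.*
4. *Suppose that $\{0,1\}$ is not expressible, $|U|\geq 2$, and $m$ is a modulus of $U$. Then $U$ is cofinite in every class modulo $m$ that it meets.*

*Proof.* (1) If $a<b$ are the two smallest elements, then $U\cap(a+b-U)=\{a,b\}$. Take the preimage under $t\mapsto a+t(b-a)$.

(2) For large $C$, part (1) applies to $U\cap(C-U)$. Adding enough copies of $\{0,1\}$ to $U$ gives a translate of $\mathbb N$.

(3) For $a\notin U$ and large $M$, the formula $U(a+Mx)$ defines $x\ne0$. Conjunctions of formulas $\forall z\,(x\ne a+Mz)$ define all periodic subsets of $\mathbb Z$. For a union $R\subseteq\mathbb Z^d$ of classes modulo $m$, introduce variables $r_i\equiv x_i\pmod m$ with $r_i\in\{0,\dots,m-1\}+m^d\mathbb Z$. Membership in $R$ is then a condition on $\sum_i r_im^{i-1}$ modulo $m^d$.

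(4) By (2), $U$ is finite or cofinite in each class. Suppose that it is finite in the class of some $a\in U$. If it is infinite in the class of $b\in U$, replace $U$ by $U\cap(a+b-U)$. This set contains $a$ and $b$, and is infinite in fewer classes. Repeating the step, we reach a contradiction to (1). ∎

The next lemma is close to the hardness result for non-cosets in [9] and to the description of idempotent affine clones in [17]. We give a direct proof.

**Lemma 4.2.** *If $\Gamma$ expresses a non-empty periodic relation $R$ that is not a coset, then QCSP$(\Gamma)$ is PSPACE-hard.*

*Proof.* View $R$ as a relation over $\mathbb Z_m$. The polymorphisms of $(\mathbb Z_m;+,1,R)$, that is, the operations preserving its relations, have the form $\sum a_ix_i$ with $\sum a_i=1$. Let $I$ be the set of all $r$ such that $x+r(y-z)$ is a polymorphism. Then $I$ is a subgroup of $\mathbb Z_m$, and $1\notin I$ because $R$ is not a coset. So $I\subseteq p\mathbb Z_m$ for some prime $p\mid m$.

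Suppose that a polymorphism has two coefficients $a_1,a_2$ not divisible by $p$. Compose it with itself along a full tree of depth $m$. At least $m$ variables receive the coefficient $r=a_1^{m-1}a_2$. Substitute $y$ for one of them, $z$ for $m-1$ others, and $x$ for all remaining variables. The result is $x+r(y-z)$, contradicting $I\subseteq p\mathbb Z_m$.

Thus every polymorphism is a projection modulo $p$, and preserves every union of classes modulo $p$. Over a finite domain, non-empty relations preserved by all polymorphisms are pp-definable [12]. The definitions lift to $\Gamma$ when equations are read as congruences modulo $m$. Reading $p\mid x$ as "true", we can now encode quantified 3-SAT. ∎

### 4.2. Definability of Disjunctions

**Lemma 4.3.** *Suppose that $\{0,1\}$ is not expressible. Then $D_{\neq}$ is expressible, or every expressible relation is punctured. If $\ne$ is not expressible either, then every non-empty expressible relation is periodic in lattice coordinates of its affine hull.*

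*Proof.* Let $R\ne\emptyset$ be expressible. Parametrise the integer points of its affine hull by $\mathbb Z^d$. The parametrisation and its inverse are given by integer affine maps, so we may assume that $R\subseteq\mathbb Z^d$ spans $\mathbb Q^d$ affinely and that $d\ge1$.

Let $m$ be a modulus of $R$, and let $R^+$ be the union of the classes modulo $m$ that meet $R$. Call $v\in m\mathbb Z^d\setminus\{0\}$ *generic* if no defining form is constant along $v$. For generic $v$, whether $h+tv\in R$ for large $t$ depends only on $v$ and on the class of $h$.

*Claim. If $h\in R^+$ and $v$ is generic, then $h+tv\in R$ for all but finitely many $t\in\mathbb Z$.*

Take $p\in R$ in the class of $h$. By Lemma 4.1(1), a line through two points of $R$ contains infinitely many points of $R$. It follows by induction that $R$ is not covered by finitely many hyperplanes: join a point that avoids the first few to a point that avoids the next. So there is $q\in R$ such that $v_0=m(q-p)$ is generic.

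Lemma 4.1(4), applied to the line through $p$ and $q$, shows that $p+sv_0\in R$ for large $s$. Then also $p+v+sv_0\in R$ for large $s$. The set $\{t:p+sv_0+tv\in R\}$ has modulus $1$ and two elements, so it is cofinite. This proves the claim.

Call the points of $R^+\setminus R$ *holes*. If there is none, then $R$ is periodic. If there is one, the claim and Lemma 4.1(3) show that $\ne$ and all periodic relations are expressible. This proves the second statement.

For each hole $h$, choose a maximal rational affine subspace $L_h\ni h$ disjoint from $R$.

Suppose first that every $L_h$ is a hyperplane. By the claim, $L_h$ has no generic direction, so it is a level set of a defining form $\ell$. For fixed generic $v$, the set $\ell(R^+)$ is covered by the images of finitely many lines $h'+\mathbb Zv$ with $h'\in R^+$. Hence $\ell(R^+)\setminus\ell(R)$ is finite. So only finitely many hyperplanes $L_h$ occur, and $R$ arises from $R^+$ by removing them. Thus $R$ is punctured.

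Suppose now that some $L_h$ has codimension $e\ge2$. Let $\rho:\mathbb Z^d\to\mathbb Z^e$ be a surjective affine map with $\rho^{-1}(0)=L_h\cap\mathbb Z^d$, and let $S=\rho(R)$. Then $0\notin S$, and by maximality every rational line through $0$ meets $S$. Let $M$ be a multiple of a modulus of $S$ that exceeds the absolute values of the constant terms of its defining forms. For any $w\in\mathbb Z^e$, whether $Mtw\in S$ depends only on the sign of the integer $t$. There are two cases.

*Some $w\in S$ satisfies $M\mathbb Zw\cap S=\emptyset$.* Write $w=\rho(p)$ with $p\in R$. By the claim, a large multiple $v$ of a generic vector satisfies $h+xv\in R$ and $p+xv\in R$ for all $x\ne0$. With $\bar v=\rho(h+v)$, consider
$$\exists s\,\big(S(x\bar v+sw)\wedge(M\mid s\ \vee\ y\text{ is odd})\big).$$
If $x\ne0$, then $s=0$ is a witness. If $y$ is odd, then $s=1$ is a witness. Otherwise there is none. So the formula defines $D_{\ne}$.

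*Every line through $0$ meets $S\cap M\mathbb Z^e$.* For $w\ne0$, the set $\{t:Mtw\in S\}$ is then non-empty. It is not a half-line by Lemma 4.1(2), so it equals $\mathbb Z\setminus\{0\}$. Hence $\forall z\,S(Mx,M(y-2z),0,\dots,0)$ defines $D_{\ne}$. ∎

**Lemma 4.4.** *Suppose that $\{0,1\}$ is expressible. Then $D_=$ or $D_{\ne}$ is expressible, or every expressible relation is IP-definable.*

*Proof.* Assume that neither $D_=$ nor $D_{\neq}$ is expressible. The formula
$$\exists b\in\{0,1\}\,\big(x\ne b\wedge(b\text{ is even}\vee y\text{ is odd})\big)$$
defines $D_{\ne}$. So, by Lemma 4.1(3), the only expressible cofinite set is $\mathbb Z$.

Let $R$ be expressible with modulus $m$, and write it as a finite union of linear sets. Let $v$ be one of their periods, so that $p+\mathbb Nv\subseteq R$ for some $p$.

*Step 1. If $w$ is a positive multiple of $mv$ and $q\in R$, then $q+tw\in R$ for all large $t$.*

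Suppose not, and define
$$S(b,t)\iff b\in\{0,1\}\wedge R(q+b(p-q)+tw).$$
Both fibres have modulus $1$. Hence $S_0$ contains $0$ and has a maximum $M$, while $S_1\supseteq\mathbb N$.

If $\mathbb N$ is expressible, then so is
$$\{t-t':\exists b\,(S(b,t)\wedge S(1-b,t')\wedge t+t'>2M)\}.$$
This set is cofinite and omits $0$, a contradiction.

If $\mathbb N$ is not expressible, then Lemma 4.1(2) shows that $S_0$ is finite and $S_1$ is cofinite, so $S_1=\mathbb Z$. The relation $S'(b,t)=S(b,M+t)\wedge S(b,M-t)$ has the fibres $\{0\}$ and $\mathbb Z$. Then $\exists b\,(S'(b,x)\wedge S'(1-b,y))$ defines $D_=$, again a contradiction.

*Step 2. There is $\mu\ge1$ with $R+\mu v\subseteq R$.*

If $\mathbb N$ is not expressible, then for $q\in R$ the set $\{t:q+tmv\in R\}$ is cofinite by Step 1 and Lemma 4.1(2). It therefore equals $\mathbb Z$, and $\mu=m$ works.

Suppose that $\mathbb N$ is expressible and that no $\mu$ works. Then the Presburger set
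$$\{(q,t):t\ge1,\ q\in R,\ q+tmv\notin R\}$$
has elements with every value $t\ge1$. One of its linear sets contains elements with $t=k!$ for infinitely many $k$. This linear set has a period $(a,\tau)$ with $\tau>0$, and it has an element of the form $(q,j\tau)$. With $w=\tau mv$ we obtain
$$q+sa\in R\quad\text{and}\quad q+sa+(j+s)w\notin R\qquad\text{for all }s\ge0 .$$
The expressible set $\{t-s:s,t\ge0,\ q+sa+tw\in R\}$ contains all negative integers. By Step 1 it contains all large integers. But it omits $j$, a contradiction.

Finally, choose one $\mu$ that works for all the periods $v_1,\dots,v_s$ occurring in $R$. Then $R=B+\mathbb N\mu v_1+\dots+\mathbb N\mu v_s$ for a finite set $B$. The set $B$ consists of the sums $\sum_{b\in B}\lambda_bb$ with $\lambda_b\in\mathbb N$ and $\sum\lambda_b=1$. Hence $R$ is IP-definable. ∎

### 4.3. Classification Result

**Theorem 4.5.** *Let $\Gamma$ have finitely many relations, all definable in $(\mathbb Z;+,<,1)$, among them $x+y=z$ and $x=1$.*

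1. *If every non-empty relation of $\Gamma$ is a coset, then QCSP$(\Gamma)$ is in P.*
2. *Otherwise, if all relations of $\Gamma$ are IP-definable or all are punctured, then QCSP$(\Gamma)$ is PSPACE-complete.*
3. *Otherwise $\Gamma$ expresses $D_=$ or $D_{\ne}$, and QCSP$(\Gamma)$ is 2AEXP(poly)-complete.*

*Proof.* The upper bounds are Propositions 3.2 and 3.3 and Theorem 2.1(1).

Suppose that some non-empty relation is not a coset. If $\{0,1\}$ or $\ne$ is expressible, then so is $\{0,1\}+3\mathbb Z$. If neither is, then Lemma 4.3 provides a periodic relation that is not a coset. In both cases Lemma 4.2 gives PSPACE-hardness.

In the third case, Lemmas 4.3 and 4.4 show that $D_=$ or $D_{\ne}$ is expressible. Let $\Psi$ be a prenex sentence as in Theorem 2.1(2).

If $D_=$ is expressible, then so is $\{0,1\}$. Replace each equation $\ell=0$ in the matrix of $\Psi$ by a new innermost existential variable $b\in\{0,1\}$, and add the constraint $D_=(1-b,\ell)$. This preserves truth because the matrix is monotone. The remaining Boolean formula can be written with linear equations and further existential $\{0,1\}$-variables.

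If $D_{\ne}$ is expressible, then so are $\ne$ and all periodic relations. The matrix of $\neg\Psi$ is a monotone combination of disequations. Replace each $\ell\ne0$ by "$y$ is even", for a new innermost existential variable $y$, and add the constraint $D_{\ne}(\ell,y)$. The remaining Boolean formula in parities can be written with ternary periodic relations and further existential variables. This suffices, since 2AEXP(poly) is closed under complement. ∎

For example, $\le$ and $\ne$ each give a PSPACE-complete problem, but together they are as hard as Presburger arithmetic. Each of the last four relations in the table of Section 1 expresses $D_=$ or $D_{\ne}$.

## 5. The Rational Numbers with Addition

Until Theorem 5.12, $\Gamma$ is an additive template over $\mathbb Q$. A *test set* is one of the two sets $\{0\}$ and $(0,1)$. The classification uses three kinds of relations.

- A *choice* is a bounded subset of $\mathbb Q$ whose closure is not convex.
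- A *switch* is a relation $D\subseteq\mathbb Q^3$ that, for some test set $E$, implies $x\in E\vee y\in E\vee z\in E$ and is equivalent to this disjunction on $[-2,2]^3$.
- A *trigger* is a relation $F\subseteq\mathbb Q^2$ for which there are a test set $E$ and a non-empty bounded set $T$ such that
$$E\subseteq F_x\subseteq[0,\infty)\ \text{ for }x\in T,\qquad E+\{-1,0,1\}\subseteq F_x\ \text{ for }x\notin T.$$

The basic examples are $\{0,1\}$, the relation $x=0\vee y=0\vee z=0$, and the relation $x=0\to y=0$. Informally, a trigger lets the universal player prove facts about numbers, and a switch lets the existential player do so.

### 5.1. Definability of Switches

We say that $\Gamma$ *has intervals* if it expresses a bounded infinite subset of $\mathbb Q$. It *has half-lines* if it expresses a subset of $\mathbb Q$ that is unbounded on exactly one side.

**Lemma 5.1.**

1. *If $\{0,1\}$ is not expressible, then no finite subset of $\mathbb Q$ with two or more elements is expressible, and every non-empty expressible set has interior in its affine hull.*
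2. *If $\Gamma$ has intervals, then it expresses $(0,1)$ or $[0,1]$. It expresses $(0,1)$ if some bounded expressible set agrees with an open half-line near the endpoint of that half-line.*
3. *If $\Gamma$ has half-lines, then it has intervals and expresses $(0,\infty)$ or $[0,\infty)$.*
4. *Suppose that $\Gamma$ has no intervals. Then expressible subsets of $\mathbb Q$ are finite or cobounded. If $X\subseteq\mathbb Q^d$ is expressible and has interior, and $v$ is parallel to none of its defining hyperplanes, then for every $p$ the point $p+tv$ is interior to $X$ for all large $t$. In particular, finitely many expressible sets with interior have an intersection with interior.*

*Proof.* (1) The first statement is proved like Lemma 4.1(1). Let $L_1,\dots,L_s$ be the maximal affine hulls of the cells of an expressible set $X$. If $s\ge2$, choose $p\in X$ lying only in $L_1$, and choose $q\in X\setminus L_1$. The line through $p$ and $q$ meets $X$ in an infinite set, so it lies in some $L_i$. This is impossible.

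(2) Let $B$ be bounded, infinite and expressible. Near an endpoint of a non-degenerate component of its closure, $B$ agrees with a half-line. By intersecting with magnified and reflected copies of $B$, we can cut $B$ at any point from either side. Two cuts give an interval, which is open if the half-line is open.

(3) Let $U$ be bounded below and unbounded above. For large $C$, the set $U\cap(C-U)$ is bounded and infinite. The sum of $U$ and a long interval is a half-line.

(4) The first statement follows from (3). The line in direction $v$ through an interior point of $X$ meets $X$ in a cobounded set. All lines in direction $v$ end in the same open cell of the defining forms, so this cell lies in $X$. ∎

When $\Gamma$ has half-lines, inequalities in our definitions are read as strict or weak, whichever is expressible. The difference will not matter.

**Lemma 5.2.** *Suppose that $\Gamma$ has intervals. If it expresses no choice, then every expressible set has convex closure. If it expresses a choice, then it expresses a switch. If it expresses a choice but not $\{0,1\}$, then it expresses every finite union of bounded open polyhedra.*

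*Proof.* If the closure of $X$ is not convex, then some segment between two points of $X$ leaves the closure. Restricting $X$ to a bounded part of this line gives a choice.

Now let $B$ be a choice. After an affine transformation, $B$ avoids $(0,1)$ and has $0$ and $1$ in its closure.

Suppose that $(0,1)$ is expressible. Then so are strict inequalities between bounded quantities. On a bounded open box where all $|\ell_i|<M$, the disjunction $\ell_1>0\vee\ell_2>0$ is equivalent to
$$\exists e\in B\ \big(\ell_1>M(e-1)\wedge\ell_2>-Me\big).$$
A longer disjunction $\ell_1>0\vee\dots\vee\ell_k>0$ is equivalent to
$$\exists s\in(-M,M)\ \big((\ell_1>s\vee\dots\vee\ell_{k-1}>s)\wedge(s>0\vee\ell_k>0)\big).$$
Using conjunctive normal form, we obtain all finite unions of bounded open polyhedra. One of them is a switch.

If $(0,1)$ is not expressible, then Lemma 5.1(2) shows that $[0,1]$ is expressible and that $0,1\in B$. So $B\cap[0,1]=\{0,1\}$. A switch is defined by requiring $b_1,b_2,b_3\in\{0,1\}$, $\sum b_i=2$, and $|x_i|\le2b_i$ for all $i$. ∎

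**Lemma 5.3.** *Suppose that $\Gamma$ has no intervals and expresses $\{0,1\}$. If an expressible set meets one line in an infinite set and a parallel line in a finite non-empty set, then $\Gamma$ expresses a switch.*

*Proof.* Parametrising the two lines gives an expressible $S\subseteq\{0,1\}\times\mathbb Q$ with $S_0$ finite and non-empty, and with $S_1$ cobounded. Let $M=\max S_0$. The fibres of $S(b,M+t)\wedge S(b,M-t)$ are $\{0\}$ and a cobounded set. Subtracting each fibre from itself gives a relation $S'$ with fibres $\{0\}$ and $\mathbb Q$. Then $\exists b_1b_2b_3\,(\sum b_i=2\wedge\bigwedge_iS'(b_i,x_i))$ defines a switch. ∎

### 5.2. Definability of Triggers

The next lemma says that, without a trigger, a non-empty fibre cannot be much smaller than the typical one, provided that no fibre is empty.

**Lemma 5.4.** *Suppose that $\Gamma$ expresses no trigger. Let $S\subseteq\mathbb Q\times\mathbb Q^d$ be expressible, with all fibres $S_y$ non-empty.*

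1. *If $\{0,1\}$ is expressible, then $\mathbb Q$ is the only expressible cobounded set.*
2. *Suppose that $\{0,1\}$ is not expressible and $\Gamma$ has no intervals. If $S$ has interior, then so does every $S_y$.*
3. *Suppose that $\{0,1\}$ is not expressible and $\Gamma$ has intervals. Then every expressible cobounded set is cofinite. Moreover, a point that lies in the closure of all but finitely many $S_y$ lies in the closure of every $S_y$.*

*Proof.* (1) Let $U\ne\mathbb Q$ be cobounded, and let $C$ exceed the diameter of $T=\mathbb Q\setminus U$. A trigger is defined by
$$\exists b,y_1,y_2\ \big(b,\,y_1,\,y_2,\,b+y_1,\,b+y_2\in\{0,1\}\ \wedge\ U(x+Cb)\ \wedge\ y=y_1-y_2\big).$$

(2) If some fibre has no interior, then by Lemma 5.1(1) a non-zero linear form $\varphi$ is constant on it. Put $F_y=\varphi(S_y)-\varphi(S_y)$. Each $\varphi(S_y)$ is a point or cobounded, so each $F_y$ is $\{0\}$ or $\mathbb Q$. By Lemma 5.1(4), $F_y=\mathbb Q$ for large $|y|$. Hence $F$ is a trigger.

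(3) A cobounded set $U$ that is not cofinite yields a choice. By Lemma 5.2 we can then express
$$\exists b\ \big(U(x+b)\wedge(b,y)\in((-\delta,\delta)\times(-1,2))\cup((C,C+1)\times(0,1))\big).$$
For small $\delta$ and large $C$ this is a trigger, with $T=\{x:(x-\delta,x+\delta)\cap U=\emptyset\}$.

For the second statement, suppose that $z$ lies in the closure of $S_y$ for all $y$ outside a finite set $Y$, but not in the closure of $S_0$. We first find an expressible $G\subseteq\mathbb Q^2$ with non-empty fibres such that
$$G_0\subseteq[1,\infty),\qquad G_y\cap(-1,0)\ne\emptyset\ \text{ for }y\notin Y.$$
If there is no choice, then the closure of $S_0$ is convex. Take an affine function $\varphi$ with $\varphi\ge1$ on $S_0$ and $\varphi(z)=-1/2$, and put $G_y=\varphi(S_y)$. If there is a choice, take a bounded open box $O\ni z$ disjoint from $S_0$, and a bounded open box $B$ meeting $S_y$ for every $y\in Y$. Define $G(y,s)$ by
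$$\exists z'\ \big(S(y,z')\wedge(z',s)\in(O\times(-1,0))\cup(B\times(1,2))\big).$$

Choose $M\ge1$ such that every fibre of $G$ meets $(-M,M)$, and an integer $k>M+2$. Choose non-zero $\lambda_1,\dots,\lambda_k$ such that, for $x\ne0$, at most one of the numbers $\lambda_jx$ lies in $Y$. Put $G'_x=\sum_jG_{\lambda_jx}$. Then $\mu=\inf G'_0\ge k$, while $G'_x$ meets $(-M-k,M)$ for $x\ne0$. If $J$ is a long expressible interval with left endpoint $0$, then $F_x=G'_x-\mu+J$ is a trigger with $T=\{0\}$ and $E=(0,1)$. ∎

### 5.3. Hardness

We store a Boolean function in the binary digits of one number. The recursion below uses the familiar method of writing two occurrences of a formula as one, as in [11].

**Lemma 5.5.** *Let $E$ be a test set. There are pairwise disjoint non-empty sets $Z_f\subseteq[0,1)$, one for each $f:\{0,1\}^n\to\{0,1\}$, and a formula $\mathrm{Bit}_E(z,i_1,\dots,i_n,b)$, computable in time polynomial in $n$, with the following properties.*

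- *It is built from Boolean literals and tests $\ell\in E$, with $\ell$ affine, using $\wedge$, $\vee$, Boolean quantifiers and existential rational quantifiers.*
- *It holds iff $z\in Z_f$ for some $f$ with $f(i_1,\dots,i_n)=b$.*
- *This remains true if all rational variables are restricted to $(-1,2)$. In that case all tested forms have values in $(-1,1)$.*

*Proof.* Let $g_c(x)=(x+c)/2$ for $c\in\{0,1\}$. For a word $w$, let $g_w$ apply these maps in the order of the letters. Identify $f$ with its table of values, a word of length $2^n$, and put $Z_f=g_f(E)$. These sets have the form $(m+E)/2^{2^n}$ for distinct integers $m$, so they are disjoint.

Let $\lhd$ be $=$ if $E=\{0\}$, and $<$ otherwise. For pairs $s=(l,r)$ and $s'=(l',r')$, write $s\lhd s'$ if $l\lhd l'$ and $r'\lhd r$. Write $s\prec s'$ for the conjunction of the tests $(l'-l)/3\in E$ and $(r-r')/3\in E$. Then $\prec$ implies $\lhd$, and the two agree on pairs from $(-1,2)$. Define
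$$\chi_0(s,s',a)=\bigvee_{c\in\{0,1\}}\big((a=0\vee b=c)\wedge g_c(s)\prec s'\big),$$
$$\begin{aligned}\chi_{k+1}(s,s',a)=\exists s''\,\forall c\,\exists s_1,s_2,a_1\,\Big(&\chi_k(s_1,s_2,a_1)\wedge(a=0\vee c\ne i_{k+1}\vee a_1=1)\\ &\wedge\big((c=0\wedge s\prec s_1\wedge s_2\prec s'')\vee(c=1\wedge s''\prec s_1\wedge s_2\prec s')\big)\Big),\end{aligned}$$
where $a,a_1,c$ are Boolean.

The relation $\lhd$ is transitive and is preserved by $g_0$ and $g_1$. By induction, $\chi_k(s,s',a)$ therefore implies that $g_w(s)\lhd s'$ for some word $w$ of length $2^k$ which, if $a=1$, has the letter $b$ at position $i_k\dots i_1$.

The converse holds for arguments in $(-1,2)$, with witnesses in $(-1,2)$. Indeed, $g_0$ and $g_1$ map this interval into itself. For $E=\{0\}$ take the exact intermediate values, and for $E=(0,1)$ perturb them slightly. So $\mathrm{Bit}_E=\chi_n((0,\sup E),(z,z),1)$ is as required. ∎

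In the first part of the next proof, the universal player makes the Boolean moves of both players. This idea comes from the hardness proofs for equality languages [2, 20]. Here we enforce it with a sequence of doubling bets.

**Proposition 5.6.** *If $\Gamma$ expresses a trigger, then QCSP$(\Gamma)$ is coNEXP-hard. If it also expresses a switch, then QCSP$(\Gamma)$ is AEXP(poly)-hard. If it expresses a choice, then QCSP$(\Gamma)$ is NP-hard.*

*Proof.* Let $F$ be a trigger with the sets $T$ and $E_F$. The set $T$ is semilinear, being the complement of a horizontal section of $F$. Fix $\Delta$ larger than its diameter, and let $a=\inf T$. If $a\in T$, then $T\cap(2a-T)=\{a\}$. Otherwise $T\cap(2a+\delta-T)=(a,a+\delta)$ for small $\delta$. So there is a test set $E'$ such that each test $\ell\in E'$ is a conjunction of two tests of the form $\ell'\in T$. If there is a switch $D$, let $E$ be its test set.

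Take a sentence as in Theorem 2.1(3), in negation normal form. Replace each function variable $f$ by a rational variable $z_f$ with the same quantifier. Replace each literal $f(\bar\imath)=b$ by $\mathrm{Bit}_E(z_f,\bar\imath,b)$ if $f$ is existential, and by $\neg\mathrm{Bit}_{E'}(z_f,\bar\imath,1-b)$ if $f$ is universal. A value of $z_f$ that encodes no function makes all these formulas false in the first case and true in the second. Such a value never helps the player who chooses it.

We obtain an equivalent prenex sentence $\Psi$. Its matrix is a monotone combination of Boolean literals, conditions $\ell\notin T$, and conditions $\ell\in E$. The last kind involves only existential variables.

*coNEXP-hardness.* Here all function variables are universal. So $\Psi$ has no existential rational variables and no conditions $\ell\in E$. After adding innermost universal Boolean variables for subformulas, the universal player wins iff clauses $C_1,\dots,C_s$ all hold. Each clause is a disjunction of Boolean literals and tests $\ell\in T$.

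Replace every Boolean variable $c$ by a *universal* rational variable $u_c$. Replace the literals $c=0$ and $c=1$ by the tests $u_c\in T$ and $u_c-\Delta\in T$. Let $c_1,\dots,c_k$ be the formerly existential variables, in order, and insert $\exists\beta_i$ directly before $\forall u_{c_i}$. Append existential variables $v_1,\dots,v_k,y_1,\dots,y_s$. Choose $\eta\in E_F$ of polynomial size with $\eta(2^{k+1}+s2^k)<1$. The constraints are
$$F(\ell,y_j)\ \text{ for each test }\ell\in T\text{ in }C_j,\qquad F(u_{c_i},v_i-\beta_i),\qquad F(u_{c_i}-\Delta,v_i+\beta_i),$$
$$\sum_{i=1}^k2^i(v_i-\eta)+2^k\sum_{j=1}^s(y_j-\eta)=-1. \tag{2}$$

Suppose that $\Psi$ is false. The universal player answers $\beta_i\ge0$ with $c_i=0$, and $\beta_i<0$ with $c_i=1$. This forces $v_i\ge0$. He treats these values as his opponent's moves in $\Psi$, and otherwise follows his winning strategy. Then every clause holds, so all $y_j\ge0$. The left side of (2) exceeds $-1$, and the instance is false.

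Suppose that $\Psi$ is true. The existential player reads $u_c\in T$ as $c=0$, and any other value as $c=1$. Under this reading, a true test always stands for a true literal. She plays $\beta_i=1/2$ if her strategy asks for $c_i=0$, and $\beta_i=-1/2$ otherwise. Once the universal player has disobeyed such a request, she plays $\beta_i=0$. At the end she sets $v_i=\eta+\beta_i$ if $c_i=0$, and $v_i=\eta-\beta_i$ if $c_i=1$. This satisfies both trigger constraints on $v_i$.

If the first disobedience occurs at $i$, then the first sum in (2) is $\sum_{j<i}2^{j-1}-2^{i-1}=-1$, and she sets all $y_j=\eta$. If there is none, then the first sum is $2^k-1$ and some clause $C_j$ contains no true test. She sets this $y_j$ to $\eta-1$ and the others to $\eta$. In both cases all constraints hold.

*AEXP(poly)-hardness.* Replace each Boolean variable $c$ of $\Psi$ by a rational variable $u_c$ with the same quantifier. If $c$ is universal, replace $c=0$ and $c=1$ by $u_c-\Delta\notin T$ and $u_c\notin T$. If $c$ is existential, replace them by $u_c\in E$ and $u_c-1\in E$. Again, values that encode neither $0$ nor $1$ never help.

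Fix $\eta\in E_F$. Let $\alpha(y)=y-\eta+1$ if $E=\{0\}$, and $\alpha(y)=-y/2$ otherwise. Then $\alpha(\eta-1)\in E$, and $\alpha(y)\in E$ implies $y<0$. So each condition $\ell\notin T$ can be replaced by $\alpha(y)\in E$, where $y$ is a new innermost existential variable with the separate constraint $F(\ell,y)$.

What remains is a monotone combination of tests $\ell\in E$. With further existential Boolean variables, encoded as above, it becomes a conjunction of disjunctions of three tests. Replace each disjunction by $D$. This can only strengthen the sentence. If $\Psi$ is true, then the existential player can win while keeping all tested values in $[-2,2]$, by Lemma 5.5. So truth is preserved.

*NP-hardness.* If $\{0,1\}$ is expressible, encode 1-in-3-SAT with equations. Otherwise a choice is infinite, so Lemma 5.2 gives a switch, and we encode 3-SAT with the tests $u\in E$ and $u-1\in E$. ∎

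### 5.4. Templates without a Switch

We show that false instances have refutations of exponential size. These play the role of the proofs for Horn equality languages in [20].

**Proposition 5.7.** *If $\Gamma$ expresses no switch, then QCSP$(\Gamma)$ is in coNEXP.*

*Proof.* Let $H_n$ be the set of defining forms of the constraints. Obtain $H_k$ by substituting the test terms of $H_{k+1}$ into the forms of $H_{k+1}$. Then $H_k$ is a set of defining forms for $W_k$ and for all $W_{k+1}[t]$. Each step multiplies the bit length of coefficients by a constant, so every single form and test term has exponential size.

The *components* of a semilinear set $X$ are the maximal affine hulls of its cells. Let $c(X)$ be their number.

*Claim 1. There is $\gamma=2^{O(|\Phi|)}$ with $c(W_{k+1}[t]\cap L)\le\gamma$ for all $k$, all $t$ and all affine subspaces $L$.*

If $\{0,1\}$ is not expressible, take $\gamma=1$ by Lemma 5.1(1). Otherwise $\Gamma$ has no intervals, by Lemma 5.2. For expressible $X\ne\emptyset$, let $V(X)$ consist of $0$ and the directions of lines that meet $X$ in an infinite set. By Lemma 5.3, every line in such a direction that meets $X$ does so in a cobounded set.

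It follows that $V(X)$ is the direction space of any cell of $X$ of maximal dimension, since a further direction would raise the dimension of $X$. All cells have their directions in $V(X)$. Applying the same argument to the part of $X$ in one coset of $V(X)$, we see that the components of $X$ are exactly the cosets of $V(X)$ that meet $X$.

If $X\cap Y\ne\emptyset$, then $V(X\cap Y)=V(X)\cap V(Y)$. Hence $c(X\cap Y)\le c(X)c(Y)$. Likewise, $c$ does not increase under affine preimages, and it never increases under projection.

Suppose that $W=\forall yX$ is non-empty. Then $V(X)$ contains the last unit vector, so every $V(X[t])$ is the projection of $V(X)$. As $W$ is a finite intersection of sets $X[t]$, the same holds for $V(W)$. Thus $c(W)\le c(X)$. So $\gamma$ can be taken to be the product of the numbers of components of the constraints.

Call a non-empty set *admissible* if it is defined by equations and disequations (when $\Gamma$ has no intervals), or by equations and strict inequalities (when $\Gamma$ has intervals).

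*Claim 2. Let $x_{k+1}$ be universal, and let $P\subseteq\mathbb Q^k$ be admissible and disjoint from $W_k$. Then $P$ is covered by $(\gamma+n+2)^{O(n)}$ admissible sets, each disjoint from some $W_{k+1}[t]$. Each arises from $P$ by adding at most $\gamma+n+1$ literals over $H_k$.*

We use induction on the dimension $d$ of the affine hull $L$ of $P$, and discard empty pieces. Put $X_t=W_{k+1}[t]\cap L$.

Suppose that some $X_t$ has no interior in $L$. Each of its components lies in the zero set of a form from $H_k$ that does not vanish identically on $L$. So $X_t$ is covered by the zero sets of at most $\gamma$ such forms. The part of $P$ where none of them vanishes is disjoint from $X_t$. It is admissible if $\Gamma$ has no intervals. If $\Gamma$ has intervals, then $\gamma=1$ and this part splits into two admissible sets. Apply induction to the intersections of $P$ with the zero sets.

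Suppose that every $X_t$ has interior in $L$. Then $\Gamma$ has intervals, since otherwise $\bigcap_tX_t$ would meet $P$ by Lemma 5.1(4). By Lemma 5.2, the closure of each $X_t$ is convex. It is therefore cut out of $L$ by inequalities $\ell\ge0$, where $\ell$ or $-\ell$ lies in $H_k$ and $\ell$ is non-constant on $L$.

No point of $P$ satisfies all these inequalities strictly, since every $X_t$ would be dense near such a point. By Helly's theorem, the same holds for some $d+1$ or fewer of the inequalities. The corresponding sets $P\cap\{\ell<0\}$ and $P\cap\{\ell=0\}$ cover $P$. Each set of the first kind is disjoint from some $X_t$, and induction applies to those of the second kind. This proves Claim 2.

A *refutation* is a tree with nodes $(k,P)$ and root $(0,\mathbb Q^0)$, subject to three rules.

- If $x_{k+1}$ is existential, then $(k,P)$ has the single child $(k+1,P\times\mathbb Q)$.
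- If $x_{k+1}$ is universal, then the children are the graphs of affine functions $t_j$ over sets $P_j$ that cover $P$.
- At a leaf $(n,P)$, the set $P$ is disjoint from $R$.

By induction, $P\cap W_k=\emptyset$ at every node, so a sentence with a refutation is false. By Claim 2, a false sentence has a refutation of exponential size.

Checking a rule means deciding satisfiability of a Boolean combination of $s$ linear literals in at most $n$ variables, where $s$ is exponential. The $s^{O(n)}$ realisable sign patterns can be enumerated by linear programming, adding one form at a time. So a refutation can be checked in exponential time. ∎

### 5.5. Templates without a Trigger

We first describe expressible sets at infinity. Put
$$X^v=\{q: q+tv\in X\text{ for all large }t\}.$$

**Lemma 5.8.** *Suppose that $\Gamma$ has half-lines and expresses no trigger. Let $X\neq\emptyset$ be expressible.*

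1. *If $v\in K(X)$, then $X$ lies in the closure of $X^v$. If moreover $\{0,1\}$ is expressible, then $X\subseteq X^v$.*
2. *The cone $K(X)$ is convex.*
3. *If $X$ has interior, then $X$ is dense in $O+K(X)$ for some non-empty open set $O$.*

*Proof.* By Lemma 5.4, expressible cobounded sets are cofinite.

(1) Suppose that $q\in X$ is not in the closure of $X^v$. Take $p\in X^v$ and put $S(b,t)=X(q+b(p-q)+tv)$. The set $U$ of all $b$ such that $S_b$ is unbounded above contains $1$ and avoids a neighbourhood of $0$. Let $\beta=\inf(U\cap(0,\infty))$, and take $c\in U\cap[\beta,2\beta)$. Choose a bounded expressible interval $J\supseteq[0,c]$ with $J\cap U\subseteq[\beta,\infty)$.

The fibres $S_b$ with $b\in J\setminus U$ have a common upper bound $M$, since otherwise there would be an upward vertical ray in $S$ over $J\setminus U$. Consider the set of all $t-t'$ such that, for some $b,b'\in J$,
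$$b+b'=c,\qquad S(b,t),\qquad S(b',t'),\qquad t+t'>2M+1.$$
It is unbounded on both sides, as the choice $\{b,b'\}=\{0,c\}$ shows. It avoids $(-1,1)$, because $b$ and $b'$ cannot both lie in $U$. This is a contradiction.

For the second statement, define $S$ in the same way for any $q\in X$, and apply the first statement to $S\cap(\{0,1\}\times\mathbb Q)$.

(2) Let $p+sv$ and $q+tw$ be rays in $X$, and let $J\supseteq[0,1]$ be a bounded expressible interval. Put
$$S=\{(b,s,t):b\in J,\ s,t>-1,\ p+b(q-p)+sv+tw\in X\}.$$
For each $C$, the values of $s-t$ on $S\cap\{s+t>C\}$ form a cobounded set, which is therefore cofinite. So $S\cap\{|s-t|<1\}$ is unbounded and contains a ray. Its direction must be $(0,1,1)$, which gives $v+w\in K(X)$.

(3) Let $K=K(X)$, and let $\Lambda$ be its span. We claim that $X+\Lambda$ lies in the closure of $X^u$, for every $u$ in the relative interior of $K$.

The set $Y=X+\mathbb Qu$ satisfies $K(Y)\supseteq K+\mathbb Qu=\Lambda$. Let $v\in\Lambda$. By (1), both $Y^v$ and $Y^{-v}$ are dense in $Y+\mathbb Qv$, and hence so is their intersection. A line in direction $v$ through a point of this intersection lies in $Y$ up to finitely many points. So $Y+\mathbb Qv$ lies in the closure of $Y$. By (1), the latter lies in the closure of $X^u$, and the claim follows.

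Fix such a vector $u$ and a bounded open box $O\subseteq X$. Suppose that $X$ is dense in none of the open sets $O+tu+K$. Then one open cell $N$ disjoint from $X$ meets these sets for arbitrarily large $t$. So
$$\{(o,t,z)\in O\times\mathbb Q\times K: o+tu+z\in N\}$$
contains a ray with direction $(0,1,z')$, where $z'\in K$. The vector $u'=u+z'$ lies in the relative interior of $K$ and in $\operatorname{rec}N$. Thus $N$ is disjoint from $X^{u'}$. But $N$ is open and meets $X+\Lambda$, contradicting the claim. ∎

A *frame* for $\Phi$ consists of a point $q$, a number $\delta>0$, and, for each universal position $i$, vectors $d_i^\pm$ starting with $\pm1$ at $i$. If $\Gamma$ has no half-lines, we require $d_i^-=-d_i^+$. Let $C$ be the cone generated by these vectors. The frame *fits* if $R$ is dense in $q+(-\delta,\delta)^n+C$.

**Lemma 5.9.** *Suppose that $\Gamma$ has intervals and expresses neither $\{0,1\}$ nor a trigger. Let $\Phi$ be true, with an expressible matrix $R$ that has interior. Then some frame fits. If the complement of $R$ is given as a list of cells, then some fitting frame has size polynomial in this list.*

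*Proof.* Suppose that $\Gamma$ has half-lines. For universal $i$, the set $\pi_iR$ contains a line parallel to the last axis. So the vectors $d_i^\pm$ can be taken from recession cones of cells of $R$, and Lemma 5.8(3) applies.

Suppose that $\Gamma$ has no half-lines. Then expressible subsets of $\mathbb Q$ are bounded or cofinite. The sentence $\Phi$ stays true when $\forall$ is replaced by "for arbitrarily large". By the proof of Lemma 3.1, some cell $N\subseteq R$ has recession vectors $d_i^+$ for all universal $i$.

Let $u$ be relatively interior to $\operatorname{rec}N$, and let $\Lambda$ be the span of this cone. The linear part of each defining form of $R$ either vanishes on $\Lambda$ or is non-zero at $u$. So $R^u$ is invariant under $\Lambda$. Also $R^u$ lies in the closure of $R$, because unbounded expressible subsets of a line are cofinite. It suffices to show that $R^u$ has interior.

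If it does not, take $p\in N$ and $p'\in R$ such that $p+b(p'-p)\in R^u$ only for $b$ in a finite set $B$. Put $S(b,t)=R(p+b(p'-p)+tu)$, and let $J\supseteq[0,1]$ be a bounded expressible interval. The fibres $S_b$ with $b\in J\setminus B$ are bounded, so they lie in a common interval $[-M,M]$. For $t_0>4M$, the set
$$U=\{b\in J:S(b,(1-b)t_0)\}$$
contains $0$ and $1$ and lies in $B\cup(3/4,5/4)$. Then $U\cap(1-U)$ is finite and contains $0$ and $1$, contradicting Lemma 5.1(1).

It remains to bound the size. The $d_i^\pm$ can be chosen as solutions of polynomial-size linear programs. A frame fits iff its cube avoids $N'-C$ for every open cell $N'$ in the list. The closure of $N'-C$ is defined by inequalities that each have polynomial size [16, Theorem 10.2]. For each $N'$, choose one that is violated by the centre of a fitting cube. The reversed strict inequalities define a non-empty open polyhedron, which contains a cube of polynomial size. ∎

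Given a frame, substitute
$$x=q+\sum_{k\text{ existential}}\varepsilon_ke_k+\sum_{i\text{ universal}}\big(y_id_i^++w_i(d_i^++d_i^-)\big)$$
into $R$, where $e_k$ is the $k$th unit vector. Call the result $\tilde R$. Replace $\exists x_k$ by $\exists\varepsilon_k$, and $\forall x_i$ by $\forall y_i\exists w_i$. If $\Gamma$ has no half-lines, omit the $w_i$. Each $x_k$ equals its own parameter $\varepsilon_k$ or $y_k$ plus a function of earlier parameters. So the new sentence is equivalent to $\Phi$.

Let $\Phi^*$ be obtained from this sentence by three changes:

- $\exists\varepsilon_k$ becomes "for all but finitely many $\varepsilon_k$";
- $\exists w_i$ becomes "for all large $w_i$";
- the matrix becomes $(\bigwedge_k|\varepsilon_k|<\delta)\to\tilde R$.

If $\Gamma$ has no intervals, we use no frame, and $\Phi^*$ is $\Phi$ with every $\exists$ replaced by "for all large". In all cases $\Phi^*$ implies $\Phi$.

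**Lemma 5.10.** *Suppose that $\Gamma$ expresses neither $\{0,1\}$ nor a trigger. Let $\Phi$ be true, with an expressible matrix $R$ that has interior. If $\Gamma$ has intervals, assume that the frame fits. Then $\Phi^*$ is true.*

*Proof.* *Suppose that $\Gamma$ has no intervals.* We show by downward induction that every $W_k$ has interior. Existential steps are clear. At a universal step and for a test term $t$, the relation
$$S(y,x)=W_{k+1}(x,y+t(x)) \tag{3}$$
has interior, and each of its fibres contains $W_k\ne\emptyset$. By Lemma 5.4(2), $S_0=W_{k+1}[t]$ has interior. By Lemma 5.1(4), so does $W_k$.

Call a position $p$ *good* if it is winning and $R_p$ has interior. The initial position is good, and the preceding paragraph applies to the sentence that remains at any good position. At a good position every universal move leads to a good position, by Lemma 5.4(2). The winning existential moves form an infinite set, which is therefore cobounded. By Lemma 5.1(4), all large existential moves lead to good positions. Hence $\Phi^*$ is true.

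*Suppose that $\Gamma$ has intervals.* We first make an observation about any true sentence with an expressible matrix. Suppose that the matrix is dense in an open polyhedron $P$, and that $\pi_iP=\pi_{i-1}P\times\mathbb Q$ for all universal $i$. Then every $W_k$ is dense in $\pi_kP$. Indeed, at a universal step all fibres of (3) are non-empty, and all but finitely many are dense in $\pi_kP$. By Lemma 5.4(3), each $W_{k+1}[t]$ is dense in $\pi_kP$, and so is their intersection.

Now let $P$ be given by $|\varepsilon_k|<\delta$ and $w_i>|y_i|$, with $y_i$ unconstrained if $w_i$ is omitted. The substitution is a surjective affine map that sends $P$ into $q+(-\delta,\delta)^n+C$. So $\tilde R$ is dense in $P$.

Regard each pair $(y_i,w_i)$ as one round. Call a position $p$ between rounds *good* if it is winning, it lies in the projection of $P$, and $\tilde R_p$ is dense in $P_p$. The initial position is good. By the observation, at a good position all but finitely many moves $\varepsilon_k\in(-\delta,\delta)$ lead to good positions.

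Consider a good position $p$ before a universal move, and put $S=\tilde R_p$. All fibres $S_y$ are non-empty. If $\Gamma$ has no half-lines, then Lemma 5.4(3) shows directly that every move leads to a good position.

Otherwise write $P_p=\{w>|y|\}\times P'$, and fix a move $y_0$. We claim that $S_{y_0}$ is dense in $(w_0,\infty)\times P'$ for some $w_0>|y_0|$. If not, then there is an open cell $N\subseteq\mathbb Q\times P'$, disjoint from $S_{y_0}$, that has a recession vector $r=(1,v)$. Note that $v\in\operatorname{rec}P'$. Put
$$S'_y=S_y-\{tr:t>0\}.$$
Then $S'_{y_0}$ is disjoint from $N$. For all but finitely many $y$, the fibre $S_y$ is dense in $(|y|,\infty)\times P'$, and so $S'_y$ is dense in $N$. This contradicts Lemma 5.4(3).

Apply the observation to the sentence that remains at $(p,y_0)$, with the polyhedron $(w_0,\infty)\times P'$. It shows that all large $w$ lead to good positions. A good final position lies in $\tilde R$, so $\Phi^*$ is true. ∎

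**Proposition 5.11.** *If $\Gamma$ expresses no trigger, then QCSP$(\Gamma)$ is in NP. If it expresses no choice either, then QCSP$(\Gamma)$ is in P.*

*Proof.* Suppose first that $\{0,1\}$, which is a choice, is expressible. By Lemma 5.4(1), the only expressible cobounded set is $\mathbb Q$.

If $\Gamma$ has no half-lines, then every expressible subset of $\mathbb Q$ is bounded or equal to $\mathbb Q$. So $\forall$ can be replaced by "for arbitrarily large". Guess a cell of $R$ and apply Lemma 3.1.

If $\Gamma$ has half-lines, let $x_i$ be universal and suppose that $W_i=\pi_iR$. If $K(R)$ contains vectors starting with $1$ and with $-1$ at $i$, then Lemma 5.8(1) shows that every non-empty fibre of $\pi_iR$ in the last coordinate is $\mathbb Q$. In that case $W_{i-1}=\pi_{i-1}R$, and otherwise $W_{i-1}=\emptyset$. So $\Phi$ is true iff $R\ne\emptyset$ and all these vectors exist. At most $2n+1$ cells of $R$ certify this.

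From now on $\{0,1\}$ is not expressible. Suppose that we know the affine hull $A$ of $R\ne\emptyset$. On $A$, each variable is either free or an affine function of earlier variables. If a universal variable is not free, then $\Phi$ is false. Otherwise substitute for the variables that are not free. By Lemma 5.1(1), the new matrix has interior. Its complement is a union of polynomially many cells, read off from the individual constraints. By Lemmas 5.10 and 3.1, we can now decide $\Phi$ in polynomial time, given a fitting frame if $\Gamma$ has intervals.

If $\Gamma$ expresses a choice, then it has intervals, and we guess $A$ and a frame. The space $A$ is the hull of a cell and has polynomial size, and Lemma 5.9 bounds the frame. A wrong guess cannot lead to a wrong acceptance: restricting to $A$ strengthens the sentence, and $\Phi^*$ implies $\Phi$.

If there is no choice, we compute $A$ by a variant of the affine consistency algorithm of [15]. Start with $A=\mathbb Q^n$. Let $B$ be the intersection of $A$ with all half-spaces $\ell\ge0$ such that $\ell$ or $-\ell$ is a defining form of a constraint $R_j$ and $\ell\ge0$ holds on $R_j\cap A$. Reject if $B$ or some $R_j\cap A$ is empty. Otherwise replace $A$ by the affine hull of $B$, and repeat until $A$ is stable. We always have $R\subseteq B$, and $A$ is always cut out by defining forms. So the procedure takes polynomial time.

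At the end, each $R_j\cap A$ has interior in $A$. Otherwise, by Lemma 5.1(1), a defining form would vanish on it but not on $A$. If $\Gamma$ has no intervals, then Lemma 5.1(4) shows that $A$ is the hull of $R$.

If $\Gamma$ has intervals, then the closure of each $R_j\cap A$ is convex, and its facets lie on defining hyperplanes. So it contains $B$, and $B$ is the closure of $R$. Linear programming then finds a fitting frame if there is one. If there is none, then $\Phi$ is false by Lemma 5.9. ∎

### 5.6. Classification Result

**Theorem 5.12.** *Let $\Gamma$ have finitely many relations, all definable in $(\mathbb Q;+,<,1)$, among them $x+y=z$ and $x=1$. Then QCSP$(\Gamma)$ is*

1. *in P, if $\Gamma$ expresses neither a trigger nor a choice;*
2. *NP-complete, if $\Gamma$ expresses a choice but no trigger;*
3. *coNEXP-complete, if $\Gamma$ expresses a trigger but no switch;*
4. *AEXP(poly)-complete, if $\Gamma$ expresses a trigger and a switch.*

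*Proof.* Combine Propositions 5.6, 5.7 and 5.11 with Theorem 2.1(1). ∎

For example, $(\mathbb Q;+,1,\le)$ expresses only convex sets, so it falls under the first case. The relation $y=\max(x,0)$ expresses $\le$, $\{0,1\}$ and $|x|\ge1$. It falls under the last case by Lemmas 5.2 and 5.4(1).

**Corollary 5.13.** *Let $\Gamma$ have finitely many relations, all definable without parameters in $(\mathbb Q;+,<)$, among them $x+y=z$. Then QCSP$(\Gamma)$ is polynomial-time equivalent to QCSP$(\Gamma,\{1\})$, and so has one of the four complexities above.*

*Proof.* Write an instance over $(\Gamma,\{1\})$ as $\phi(1)$, where $\phi(u)$ is a formula over $\Gamma$. Every subset of $\mathbb Q$ that $\Gamma$ expresses is invariant under positive scaling. Take the first of the sets $(0,\infty)$, $[0,\infty)$, $\mathbb Q\setminus\{0\}$, $\mathbb Q$ that $\Gamma$ expresses. Then $\phi(1)$ is equivalent, respectively, to
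$$\exists u\,(u>0\wedge\phi(u)),\qquad\forall v\exists u\,(u\ge v\wedge\phi(u)),\qquad\exists u\,(u\ne0\wedge\phi(u)),\qquad\forall u\,\phi(u).\qquad∎$$

We finally return to the two classes of [3]. Their relations have definitions in conjunctive normal form whose atoms are homogeneous linear equations. A relation is *negative* if it has such a definition in which each clause is a single equation or a disjunction of disequations. It is *positive* if it has one without disequations. It is *Horn* if it has one with at most one equation in each clause.

**Theorem 5.14.** *Let $\Gamma$ be an expansion of $(\mathbb Q;x+y=z)$ or of $(\mathbb Q;a-b+c=d)$ by finitely many relations that are first-order definable in that structure.*

1. *If all relations are negative, then QCSP$(\Gamma)$ is in P.*
2. *Otherwise, if all relations are positive, then it is NP-complete.*
3. *Otherwise, if all relations are Horn, then it is coNEXP-complete.*
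4. *Otherwise it is AEXP(poly)-complete.*

*Proof.* In the affine case, translations are automorphisms. So $x+y=z$ can be simulated by $x-o+y=z$, with one outermost existential variable $o$. By Corollary 5.13, it suffices to apply Theorem 5.12 to $\Gamma$ expanded by $+$ and $1$. All expressible subsets of $\mathbb Q$ are finite or cofinite.

We use three properties of sets. Each is preserved by intersections, affine preimages and projections, and hence also by $\forall$.

- Negative relations are affine subspaces with finitely many affine subspaces removed. No trigger or choice has this form.
- Positive relations are finite unions of affine subspaces. No trigger has this form.
- A line through two points of a Horn relation lies in it up to finitely many points. Indeed, for each clause, either one of its disequations holds at one of the two points, or its equation holds at both. So Horn relations express neither $\{0,1\}$ nor a switch.

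This gives the upper bounds. A positive relation that is not negative has no interior in its affine hull. By Lemma 5.1(1), $\{0,1\}$ is then expressible, which settles the second case.

In the third case, let $R$ be a relation that is not negative, and let $A$ be its span. Some cell of $A\setminus R$ has a span that meets $R$, since otherwise $R$ would be negative. So there is a linear subspace $L\subseteq A$ such that $R\cap L$ is non-empty and has no interior in $L$. Take $L$ maximal. Then $L\neq A$ by Lemma 5.1(1).

For $v\in A\setminus L$, the relation $S(y,z)=R(yv+z)$ on $\mathbb Q\times L$ has interior, by maximality. Since $S_y=yS_1$ for $y\ne0$, all its fibres are non-empty. But $S_0$ has no interior. By Lemma 5.4(2), a trigger is expressible.

In the last case, let $R$ be a relation that is not Horn. We argue as in [3, Lemma 4.4]. Take a definition of $R$ from which no literal can be deleted, and a clause with two equations. For each of these equations, some point of $R$ satisfies it and no other literal of the clause. The line through these two points $p,q$ meets $R$ in a finite set, so $\{0,1\}$ is expressible.

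As $R$ is invariant under non-zero scaling, $p$ and $q$ are linearly independent, and $R$ meets their span in a subset of finitely many lines through $0$. So $R$ meets $\mathbb Qp$ in an infinite set and $q+\mathbb Qp$ in a finite non-empty set. Lemma 5.3 gives a switch.

Finally, some relation $R'$ is not positive. Then the affine hull of some cell of $R'$ contains a point outside $R'$. The line joining this point to a point of the cell yields an expressible cofinite proper subset of $\mathbb Q$. Lemma 5.4(1) gives a trigger. ∎

## 6. Concluding Remarks

Both main classifications assume that the constant $1$ belongs to the language. We have removed this assumption only over $\mathbb Q$, and only for relations definable without parameters. The CSP dichotomies of [5, 15] do not need it. What are the possible complexities of the QCSP for Presburger or semilinear languages that contain only addition?

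The conditions in Theorems 4.5 and 5.14 refer to the relations of $\Gamma$ themselves. Those in Theorem 5.12 refer to all expressible relations, and we have not shown that they are decidable. A syntactic description of the semilinear languages without a trigger would be useful.

Finally, our lower bounds above NP use an unbounded number of quantifier alternations. For equality languages, bounding the alternations changes the classification [20]. It would be interesting to know how it changes for the languages considered here.
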